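# THE SIMPLIFIED NEWTON METHOD FINDS ALL ZEROS OF A NORMALIZED COMPLEX POLYNOMIAL OF DEGREE $n$ FROM $2n-1$ STARTING POINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplified Newton method for $F(z)=0$ uses $F'(z_0)$ at every iteration, and Forsgren's inexact Newton method improves its $k$th step by $m_k$ inner solves with the same derivative. Both are usually regarded as local methods. We study them far from the solution, with the derivative never refreshed, for complex polynomials of degree $n\ge2$ whose zeros lie in the closed unit disk. We give $2n-1$ starting points, depending only on $n$, from which the simplified Newton method finds every zero of every such polynomial. No smaller set has this property. For comparison, the best published deterministic set for Newton's method has about $1.11\,n\log^2n$ points. The inner solves make the process fast. If $m_k$ is doubled once every 512 iterations, then $3n-3$ fixed starting points locate all zeros, simple or multiple, to accuracy $\varepsilon$ in a total of $O(n^2\log(n/\varepsilon))$ iterations in exact arithmetic.

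## 1. Introduction

We study iterations for a nonlinear equation $F(z)=0$ in which the only derivative ever inverted is the one at the starting point $z_0$. The classical example is the simplified Newton method $z_{k+1}=z_k-F'(z_0)^{-1}F(z_k)$, see Ortega and Rheinboldt [11]. Forsgren [6] considered a family of steps that lie between this step and Newton's. Starting from $d_{k,0}=0$, one solves

$$F'(z_0)(d_{k,i+1}-d_{k,i})=-(F(z_k)+F'(z_k)d_{k,i}),\quad i=0,\dots,m_k-1, \tag{1.1}$$

and sets $z_{k+1}=z_k+d_{k,m_k}$. The choice $m_k=1$ is the simplified Newton method. Forsgren proved that $m_k=2^k$ gives error bounds of the same form as Newton's method, provided that $z_0$ is close to a regular solution.

We ask what these iterations do when $z_0$ is *far* from all solutions and $F'(z_0)$ is kept forever. We answer the question in a setting where the global behavior of Newton's method is well studied.

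**Assumption 1.1.** $F(z)=\prod_{j=1}^n(z-\zeta_j)$, where $n\ge2$ and the $\zeta_j$ are complex numbers with $|\zeta_j|\le1$.

In this setting (1.1) becomes

$$z_{k+1}=z_k-\frac{F(z_k)}{F'(z_0)}\sum_{i=0}^{m_k-1}\left(1-\frac{F'(z_k)}{F'(z_0)}\right)^i. \tag{1.2}$$

Since $\sum_{i<2^j}t^i=\prod_{l<j}(1+t^{2^l})$, an iteration with $m_k=2^j$ costs one evaluation of $F$ and $F'$ and $O(j+1)$ further operations.

Call a set $\mathcal S\subset\mathbb C$ *universal* for a method, in degree $n$, if for every $F$ satisfying Assumption 1.1 and every zero $z^*$ of $F$, the method converges to $z^*$ from some $z_0\in\mathcal S$. The basic result on such sets is due to Hubbard, Schleicher and Sutherland [7].

**Theorem 1.1. (Starting points for Newton's method)** *Newton's method has an explicit universal set of $O(n\log^2n)$ points.*

Their set has about $1.11\,n\log^2n$ points. Bollobás, Lackmann and Schleicher [2] give a random set of $O(n(\log\log n)^2)$ points that succeeds with high probability for each polynomial. They expect that no deterministic set of size $o(n\log n)$ exists.

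Schleicher [12] shows that $n$ suitable Newton orbits from a universal set reach all zeros to accuracy $\varepsilon$ in $O(n^4\log^2n+n^3\log^2n\,|\log\varepsilon|)$ iterations. For independent zeros distributed uniformly in the disk, Bilarev, Aspenberg and Schleicher [1] obtain $O(n^2\log^4n+n\log|\log\varepsilon|)$ with probability at least $1-2/n$. The path-lifting method of Kim, Martens and Sutherland [8] also finds all zeros, but it selects its starting points after sampling $F$ at on the order of $n^2$ points.

We show that freezing the derivative makes the starting-point problem exactly solvable. Under Assumption 1.1, we prove the following.

(i) The smallest universal set for the simplified Newton method has exactly $2n-1$ points (Corollary 3.1 and Theorem 4.1).

(ii) With $m_k=2^{\lfloor k/512\rfloor}$, iteration (1.2) finds all zeros from $3n-3$ fixed points in $O(n^2\log(n/\varepsilon))$ iterations. For independent uniform zeros, $O(n^2+n\log|\log\varepsilon|)$ iterations suffice with probability at least $1-n2^{-n-1}$ (Corollary 3.2). These counts include the unsuccessful orbits.

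The inner solves are essential in (ii). Without them, the number of iterations from the same points can be exponential in $n$.

For distant $z_0$, the number $F'(z_0)$ is large, and (1.2) behaves like an integrator with step length $m_k$ for $\dot z=-F(z)/F'(z_0)$. Each simple zero has a domain on which this flow is conjugate to a linear one. The domain reaches infinity through a sector of opening $\pi/(n-1)$, however the other zeros are placed. This geometry is known from the theory of polynomial vector fields, see Douady, Estrada and Sentenac [4] and Branner and Dias [3], and we prove the parts that we need. The main task is to control the discrete iterates in this domain, uniformly in $F$. For this we use distortion theorems, whose use in root finding goes back to Smale [13].

Throughout, $\mathbb D$ is the open unit disk, $a=F'(z_0)$, and $s_k=m_0+\dots+m_{k-1}$ is the number of solves in (1.1) that lead to $z_k$.

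## 2. The inexact Newton step in a linearizing coordinate

In this section, $F$ satisfies Assumption 1.1, $z^*$ is a simple zero, and $\mu=F'(z^*)$.

We use the following facts about a univalent function $g$ on $\mathbb D$ with $g(0)=0$ and $g'(0)=1$, see Duren [5, Chapter 2]. The image of $g$ contains the disk $|u|<1/4$, and

$$|g''(0)|\le4,\qquad |g(u)|\le\frac{|u|}{(1-|u|)^2},\qquad \left|\frac{ug'(u)}{g(u)}\right|\le\frac{1+|u|}{1-|u|}. \tag{2.1}$$

By a theorem of Löwner [9], the $j$th Taylor coefficient of $g^{-1}$ has modulus at most $\binom{2j}{j}/(j+1)$. Summing these bounds gives

$$|g^{-1}(u)-u|\le3|u|^2\quad\text{for }|u|\le1/8. \tag{2.2}$$

We also use the elementary inequality

$$\frac{\sqrt\rho}{1-\rho}\le\frac1{2\sinh(y/2)}\le\frac1y\quad\text{for }y>0,\ 0\le\rho\le e^{-y}. \tag{2.3}$$

The first lemma introduces the linearizing coordinate.

**Lemma 2.1.** *There is an unbounded univalent function $\psi$ on $\mathbb D$ such that $\psi(0)=z^*$ and*

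$$F(\psi(w))=\mu w\psi'(w). \tag{2.4}$$

**Proof.** The function

$$\chi(z)=(z-z^*)\exp\int_{z^*}^z\left(\frac{\mu}{F(\zeta)}-\frac1{\zeta-z^*}\right)d\zeta$$

is holomorphic near $z^*$, with $\chi'(z^*)=1$ and $F\chi'=\mu\chi$. Its local inverse $\psi$ satisfies (2.4). Let $r$ be the radius of convergence of $\psi$ at $0$. Then (2.4) holds for $|w|<r$, so each curve $t\mapsto\psi(e^tw)$ solves $\dot z=F(z)/\mu$.

If $\psi(w_1)=\psi(w_2)$, uniqueness of solutions gives $\psi(e^tw_1)=\psi(e^tw_2)$ for all $t\le0$. Injectivity near $0$ then gives $w_1=w_2$, so $\psi$ is univalent. If $r$ were infinite, $\psi$ would be affine, and so would $F$. Hence $r<\infty$.

Suppose that $\psi$ is bounded. For small $t>0$, the time-$t$ map $\Phi_t$ of the differential equation is then holomorphic on a disk containing the image of $\psi$. The function $\Phi_t(\psi(e^{-t}w))$ extends $\psi$ to $|w|<e^tr$, a contradiction. Replacing $\psi(w)$ by $\psi(rw)$ proves the lemma. ∎

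A bound on $|w|$ yields bounds on the error and the residual.

**Lemma 2.2.** *Let $y>0$, $|w|\le e^{-y}$, $z=\psi(w)$ and $\eta=(2|\mu|/y)^{1/(n-1)}$. Then*

$$|z-z^*|\le4(n-1)\eta,\qquad |F(z)|\le2\eta^n,\qquad |z-z^*|\le\frac2{\sinh^2(y/2)}. \tag{2.5}$$

**Proof.** Put $\rho=|w|$. By (2.4), $\psi$ omits every zero $\zeta_j\ne z^*$. The one-quarter theorem, applied on the disk with center $w$ and radius $1-\rho$, gives

$$|z-\zeta_j|\ge(1-\rho)|\psi'(w)|/4$$

for these $n-1$ zeros. At $w=0$ this shows that $|\psi'(0)|\le8$. The last bound in (2.5) now follows from (2.1) and (2.3).

For $w\ne0$, multiplication over these zeros, followed by (2.4) and (2.1), gives

$$\left(\frac{(1-\rho)|\psi'(w)|}{4}\right)^{n-1}\le\frac{|F(z)|}{|z-z^*|}=|\mu|\left|\frac{w\psi'(w)}{\psi(w)-z^*}\right|\le\frac{2|\mu|}{1-\rho}.$$

Thus, on all of $\mathbb D$,

$$|\psi'(w)|\le4(2|\mu|)^{1/(n-1)}(1-|w|)^{-n/(n-1)}. \tag{2.6}$$

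Integration along a radius and subadditivity of $t\mapsto t^{1/(n-1)}$ give

$$|z-z^*|\le4(n-1)(2|\mu|)^{\frac1{n-1}}\left((1-\rho)^{-\frac1{n-1}}-1\right)\le4(n-1)\left(\frac{2|\mu|\rho}{1-\rho}\right)^{\frac1{n-1}}.$$

Since $n/(n-1)\le2$, (2.4) and (2.6) also give

$$|F(z)|\le2\left(\frac{2|\mu|\sqrt\rho}{1-\rho}\right)^{\frac n{n-1}}.$$

The first two bounds in (2.5) follow from (2.3). ∎

The next lemma is the central estimate. It shows that an iteration may use a fixed fraction of all the solves made so far, and that each of these solves still contracts $|w|$.

**Lemma 2.3.** *Let $0<\gamma\le1/3$ and $\kappa=\mu/a$, and assume that $|1-\kappa|\le e^{-2\gamma|\kappa|}$. Suppose that $m_k\le\gamma^2s_k/7$ and*

$$z_k=\psi(w_k),\qquad |w_k|\le e^{-\gamma|\kappa|s_k}. \tag{2.7}$$

*Then (2.7) also holds with $k+1$ in place of $k$.*

**Proof.** Write $w=w_k$ and $m=m_k$, and set

$$h=m|\kappa|,\qquad y=\gamma|\kappa|s_k,\qquad r=1-|w|,\qquad x=|w|/r.$$

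Then $h\le\gamma y/7$ and $2\gamma h\le y/2$. By (2.3), $x\le e^{-y/2}/y$. Hence

$$xhe^{2\gamma h}\le h/y\le\gamma/7\le1/21. \tag{2.8}$$

Let $g(u)=(\psi(w+ru)-\psi(w))/(r\psi'(w))$ and $b=w\psi''(w)/\psi'(w)$. The first inequality in (2.1) gives $|b|\le4x$. Differentiation of (2.4) gives $F'(z_k)/a=\kappa(1+b)$. With $\lambda=1-\kappa$, the step (1.2) therefore reads

$$z_{k+1}=\psi(w)+\psi'(w)v,\qquad v=-\kappa w\sum_{i=0}^{m-1}(\lambda-\kappa b)^i.$$

Put $E=e^{4xh}$, so that $E\le e^{4/21}<1.21$. Since $|\lambda|\le1$, we have for $i<m$

$$|\lambda-\kappa b|^i\le E,\qquad |(\lambda-\kappa b)^i-\lambda^i|\le4x|\kappa|\,iE.$$

Together with $1-\kappa\sum_{i<m}\lambda^i=\lambda^m$, this gives

$$|v|\le Eh|w|,\qquad |w+v-\lambda^mw|\le2Exh^2|w|.$$

In particular, $|v|/r\le Exh<1/8$. Thus $z_{k+1}=\psi(w_{k+1})$ with $w_{k+1}=w+rg^{-1}(v/r)$, and (2.2) gives

$$|w_{k+1}-w-v|\le3|v|^2/r\le3E^2xh^2|w|.$$

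As $2E+3E^2<7$, we conclude from (2.8) that

$$|w_{k+1}|\le(e^{-2\gamma h}+7xh^2)|w|\le e^{-2\gamma h}(1+\gamma h)|w|\le e^{-\gamma h}|w|,$$

which is the assertion. ∎

## 3. A universal set of starting points

Lemma 2.3 applies once $s_k\ge7/\gamma^2$. It remains to choose $z_0$ and to follow the first iterations. For this we use

$$\Theta(z)=\int_z^\infty\frac{d\zeta}{F(\zeta)},\qquad |z|>1.$$

Since $n\ge2$, this function is single-valued and holomorphic, with $\Theta'=-1/F$ and $\Theta(\infty)=0$. The following estimates are uniform in $n$.

**Lemma 3.1.** *If $\delta>0$ and $|z|\ge3+1/\delta$, then each of the numbers*

$$\frac z{z-\zeta_j},\qquad \frac{zF'(z)}{nF(z)},\qquad \frac{(n-1)\Theta(z)F(z)}z$$

*has the form $e^\theta$ with $\theta\in\mathbb C$ and $|\theta|\le\delta$.*

**Proof.** Let $c_j=\zeta_j/(z-\zeta_j)$ and $c=1/(|z|-1)$, so that $|c_j|\le c$. The first number is $1+c_j$, and the second is the mean of the numbers $1+c_j$. The substitution $\zeta=z/(1-t)$ shows that the third is

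$$(n-1)\int_0^1(1-t)^{n-2}\prod_{j=1}^n(1+tc_j)^{-1}\,dt.$$

Its distance from $1$ is at most

$$(n-1)\int_0^1(1-t)^{n-2}\big((1-ct)^{-n}-1\big)\,dt=\frac c{1-c}=\frac1{|z|-2},$$

where the integral is evaluated with the variable $(1-t)/(1-ct)$. All three numbers are thus within $1/(|z|-2)$ of $1$, so their principal logarithms have modulus at most $1/(|z|-3)$. ∎

For a simple zero $z^*$, with $\mu$ and $\psi$ as in Section 2, let $G$ be the set of points $z=\psi(w)$ such that

$$|z|>1\quad\text{and}\quad |w|=e^{-\operatorname{Re}(\mu\Theta(z))}.$$

**Lemma 3.2.** *(i) A piecewise smooth path in $|z|>1$ that starts in $G$, and on which $\operatorname{Re}(\mu\Theta)>0$, stays in $G$.*

*(ii) For every $R>3$ there is $\hat z\in G$ such that $|\hat z|=R$ and $\mu\Theta(\hat z)$ is real and positive.*

**Proof.** (i) Let $z(t)$ be the path, with $z(0)=\psi(w(0))$. Put

$$w(t)=w(0)\exp\big(\mu\Theta(z(0))-\mu\Theta(z(t))\big).$$

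Then $|w(t)|=e^{-\operatorname{Re}(\mu\Theta(z(t)))}<1$. By (2.4), both $\psi(w(t))$ and $z(t)$ solve $\dot Y=F(Y)\dot z(t)/F(z(t))$. They agree at $t=0$, and hence coincide.

(ii) Since $\psi$ is unbounded, there are points $w_l\to\hat w$ with $|\hat w|=1$ and $R<|\psi(w_l)|\to\infty$. The curve $Z_l(t)=\psi(e^{-t}w_l)$ tends to $z^*$ as $t\to\infty$, so there is a first time $t_l>0$ at which $|Z_l|=R$. Up to that time, $\mu\Theta(Z_l(t))$ has derivative $1$. Along a subsequence, $Z_l(t_l)$ converges to some $\hat z$, and

$$t_l=\mu\Theta(Z_l(t_l))-\mu\Theta(\psi(w_l))\to\mu\Theta(\hat z)=:\hat t.$$

Thus $\hat t$ is real and nonnegative, and it is nonzero by Lemma 3.1. By continuity, $\hat z=\psi(e^{-\hat t}\hat w)$, so $\hat z\in G$. ∎

Next we show that the first simplified Newton steps move $a\Theta$ in a nearly positive direction.

**Lemma 3.3.** *Let $0<\delta\le1/100$, let $K$ be a positive integer, and let $|z_0|\ge(3+1/\delta)(K+1)^2$. For $0\le k<K$, put $d_k=-F(z_k)/a$ and $z_{k+1}=z_k+d_k$. Then the segments $[z_k,z_{k+1}]$ lie in $|z|\ge3+1/\delta$, and the functions*

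$$q_k(t)=\frac d{dt}\,a\Theta(z_k+td_k),\qquad 0\le t\le1,$$

*satisfy $|q_k(t)|\ge1$ and $|\arg q_k(t)|\le12\delta$.*

**Proof.** Put $u_k=(n-1)a\Theta(z_k)/n$. Let $\beta_0=2\delta$, $\beta_1=9\delta$, and $\beta_k=12\delta$ for $k\ge2$. We prove by induction that

$$|z_k|\ge\frac{|z_0|}{(k+1)^2},\qquad |\arg u_k|\le\beta_k,\qquad \operatorname{Re}u_k\ge0.97\left(1+\frac k2\right). \tag{3.1}$$

Lemma 3.1 gives $u_0=e^\theta$ with $|\theta|\le2\delta$, so (3.1) holds for $k=0$.

Assume (3.1) for some $k<K$, and set

$$\omega_j=\frac{-d_k}{z_k-\zeta_j}=\frac{z_k}{z_k-\zeta_j}\cdot\frac{(n-1)\Theta(z_k)F(z_k)}{z_k}\cdot\frac1{nu_k}.$$

By Lemma 3.1,

$$|\arg\omega_j|\le\beta_k+2\delta,\qquad |\omega_j|\le\frac{2.11}{n(k+2)}\le\frac{1.055}{k+2}.$$

The same bound on the modulus holds for $d_k/z_k$. Hence

$$|z_k+td_k|\ge\left(1-\frac{1.055}{k+2}\right)|z_k|\ge\left(\frac{k+1}{k+2}\right)^2|z_k|\ge\frac{|z_0|}{(k+2)^2}.$$

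This proves the claim on the segment and the first part of (3.1) for $k+1$.

Moreover,

$$q_k(t)=\frac{F(z_k)}{F(z_k+td_k)}=\prod_{j=1}^n(1-t\omega_j)^{-1}.$$

Since $|\omega_j|\le2\cos(\arg\omega_j)$, we have $|1-t\omega_j|\le1$, and so $|q_k(t)|\ge1$. Also,

$$|\arg q_k(t)|\le\sum_{j=1}^n\frac{|\operatorname{Im}\omega_j|}{1-|\omega_j|}\le\frac{2.11\,(\beta_k+2\delta)}{k+0.945}\le\beta_{k+1},$$

as is checked separately for $k=0$, $k=1$ and $k\ge2$. In particular, $\operatorname{Re}q_k(t)\ge\cos0.12>0.97$. The remaining parts of (3.1) for $k+1$ follow from

$$u_{k+1}=u_k+\frac{n-1}n\int_0^1q_k(t)\,dt,$$

because the sector $|\arg u|\le\beta_{k+1}$ is a convex cone and $(n-1)/n\ge1/2$. ∎

We can now state the main convergence result.

**Theorem 3.1.** *Let $N\ge2n-1$, let $0<\sigma\le\cos(\pi(n-1)/N)$, and let $\mathcal S$ consist of $N$ equally spaced points on a circle $|z|=R$ with $R\ge10^6\sigma^{-5}$. Let the integers $m_k$ satisfy*

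$$1\le m_k\le\max\{1,\ \sigma^2s_k/64\}. \tag{3.2}$$

*Then, for every $F$ satisfying Assumption 1.1 and every zero $z^*$ of $F$, there is $z_0\in\mathcal S$ for which the iterates (1.2) converge to $z^*$. For all $k\ge1$,*

$$|z_k-z^*|\le4(n-1)\eta_k,\qquad |F(z_k)|\le2\eta_k^n,\qquad\text{where}\quad \eta_k=\left(\frac{6|F'(z_0)|}{\sigma s_k}\right)^{\frac1{n-1}}. \tag{3.3}$$

*If $z^*$ is simple, then also*

$$|z_k-z^*|\le2\Big/\sinh^2\left(\frac{\sigma s_k|F'(z^*)|}{6|F'(z_0)|}\right). \tag{3.4}$$

**Proof.** Put

$$\alpha=\pi(n-1)/N,\qquad \delta=\sigma/100,\qquad \gamma=\sigma/3,\qquad K=\lceil64/\sigma^2\rceil.$$

Then $\alpha<\pi/2$, and $\cos(\alpha+t)\ge\sigma-t$ for $t\ge0$. Moreover,

$$(3+1/\delta)(K+1)^2\le103\cdot66^2\sigma^{-5}\le R.$$

Assume first that $z^*$ is simple. Take $\hat z$ from Lemma 3.2(ii), and let $z_0$ be a point of $\mathcal S$ nearest to it. The shorter arc between them has angle at most $\pi/N$. On this arc, Lemma 3.1 gives $|z\Theta'/\Theta|\le(n-1)e^\delta$, and therefore

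$$|\arg(\mu\Theta)|\le\alpha e^\delta\le\alpha+2\delta.$$

Thus $\operatorname{Re}(\mu\Theta)>0$ on the arc, and $z_0\in G$ by Lemma 3.2(i).

Let $\kappa=\mu/a$. Since $|\arg(a\Theta(z_0))|\le2\delta$, we have

$$|\arg\kappa|\le\alpha+4\delta. \tag{3.5}$$

Also $|\mu|\le2^{n-1}$, and $|a|\ge n(R-1)^{n-1}$ by the Gauss–Lucas theorem. Hence $|\kappa|\le\delta$, and

$$|1-\kappa|^2\le1-2(\sigma-4\delta)|\kappa|+\delta|\kappa|\le e^{-4\gamma|\kappa|}.$$

This is the hypothesis on $\kappa$ in Lemma 2.3.

By (3.2), $m_k=1$ for $k<K$, so Lemma 3.3 applies to these steps. Together with (3.5), it gives

$$\frac d{dt}\operatorname{Re}\big(\mu\Theta(z_k+td_k)\big)=\operatorname{Re}(\kappa q_k(t))\ge(\sigma-16\delta)|\kappa|\ge\gamma|\kappa|.$$

By Lemma 3.2(i), the polygon through $z_0,\dots,z_K$ lies in $G$, and (2.7) holds for $k\le K$. For $k\ge K$, we have $m_k\le\sigma^2s_k/64\le\gamma^2s_k/7$. Lemma 2.3 then gives (2.7) for all $k$. The bounds (3.3) and (3.4) follow from Lemma 2.2 with $y=\gamma|\kappa|s_k$.

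If $z^*$ is multiple, choose polynomials $F_l\to F$ that satisfy Assumption 1.1 and have simple zeros $z_l^*\to z^*$. Since $\mathcal S$ is finite, we may assume that the same $z_0$ serves for all $l$. For fixed $k$, the iterate $z_k$ depends continuously on the coefficients, because $F'(z_0)\ne0$. Hence (3.3) passes to the limit.

In both cases, convergence follows from (3.3), since $s_k\ge k$. ∎

For $N=2n-1$, we have

$$\cos\frac{\pi(n-1)}{N}=\sin\frac{\pi}{4n-2}\ge\frac1{2n-1}.$$

The choice $m_k=1$ therefore gives the following.

**Corollary 3.1.** *For $n\ge2$, any $2n-1$ equally spaced points on a circle $|z|=R\ge10^6(2n-1)^5$ form a universal set for the simplified Newton method.*

With $3n-3$ points, both the radius and the growth rate of $m_k$ can be chosen independently of $n$.

**Corollary 3.2.** *Let Assumption 1.1 hold and let $0<\varepsilon\le1/4$. Run (1.2) with $m_k=2^{\lfloor k/512\rfloor}$ from each of $3n-3$ equally spaced points on the circle $|z|=R=3.2\cdot10^7$.*

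*(i) After*

$$k=512\left\lceil(n-1)\log_2\frac{8n(R+1)}{\varepsilon}\right\rceil$$

*iterations, retain the iterates with $|F(z_k)|\le\varepsilon^n$. Every zero is within $\varepsilon$ of a retained point, and every retained point is within $\varepsilon$ of a zero. The total number of iterations is $O(n^2\log(n/\varepsilon))$.*

*(ii) For each simple zero $z^*$, one of the orbits is within $\varepsilon$ of $z^*$ after*

$$O\big(n+\log(1+1/|F'(z^*)|)+\log|\log\varepsilon|\big)$$

*iterations, and remains so.*

*(iii) If the zeros are independent and uniformly distributed in $\mathbb D$, then with probability at least $1-n2^{-n-1}$, a total of $O(n^2+n\log|\log\varepsilon|)$ iterations brings an iterate within $\varepsilon$ of every zero.*

*All implied constants are absolute.*

**Proof.** We apply Theorem 3.1 with $\sigma=1/2$. If $j=\lfloor k/512\rfloor\ge1$, then $s_k\ge512(2^j-1)\ge256\cdot2^j$, so (3.2) holds. Moreover,

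$$|a|\le n(R+1)^{n-1}\le(2R+2)^{n-1},$$

and hence $\eta_k\le(2R+2)2^{-j/(n-1)}$.

For the value of $k$ in (i), this gives $\eta_k\le\varepsilon/(4n)$. By (3.3), every zero is within $\varepsilon$ of a retained point. Conversely, $\prod_j|z-\zeta_j|\le\varepsilon^n$ forces one factor to be at most $\varepsilon$.

Part (ii) follows from (3.4) and the same bounds on $s_k$ and $|a|$.

For (iii), the mean of $1/|z-\zeta|$ over $\zeta\in\mathbb D$ is largest for $z=0$, where it equals $2$. Conditioning on $\zeta_j$ shows that the expectation of $1/|F'(\zeta_j)|$ is at most $2^{n-1}$. By Markov's inequality and a union bound, all $|F'(\zeta_j)|$ are at least $4^{-n}$ with the stated probability. Now apply (ii) and multiply by the number of orbits. ∎

## 4. Two test problems and lower bounds

Two polynomials show how far the preceding results can be improved. The first determines the number of starting points.

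**Problem 4.1.** Let $F(z)=z^n-z$. Its zeros are $0$ and the $(n-1)$th roots of unity, and all of them are simple.

We use Fatou's theorem: for a polynomial map of degree at least two, the basin of each attracting fixed point contains a critical point, see Milnor [10, Theorem 8.6]. It is relevant because the starting point of the simplified Newton method is always a critical point of its own iteration map.

**Lemma 4.1.** *For Problem 4.1, the set of starting points from which the simplified Newton method converges to $1$ is contained in the union of the sector $|\arg z|<\pi/(2n-2)$ and a set of planar measure zero.*

**Proof.** Let $T(z)=z-F(z)/a$. Each $(n-1)$th root of unity is a fixed point of $T$ with multiplier $1-(n-1)/a$. This multiplier has modulus less than one precisely when $\operatorname{Re}a>(n-1)/2$, that is, when $z_0$ belongs to

$$W=\left\{z:\ \operatorname{Re}z^{n-1}>\frac{n+1}{2n}\right\}.$$

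The set $W$ has $n-1$ components, each containing one of these roots of unity. The component containing $1$ lies in the stated sector.

Let $z_0\in W$. The map $T$ has $n-1$ disjoint basins belonging to the roots of unity, and at most $n-1$ finite critical points. By Fatou's theorem, every finite critical point lies in one of these basins. Since $T'(z_0)=0$, the iterates converge to a root of unity. The limit is locally constant in $z_0$, because an attracting fixed point has a neighborhood on which $T$ is a contraction for all nearby $a$. It is therefore the root of unity in the component of $W$ containing $z_0$.

If $z_0\notin\overline W$ and $a\neq0$, the fixed point $1$ is repelling. Convergence to it then requires $z_k=1$ for some $k$. For fixed $k$, the iterate $z_k$ is a rational function of $z_0$ that vanishes at $z_0=0$, so it takes the value $1$ only finitely often. These countably many points, together with $\partial W$, form a set of measure zero. ∎

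**Theorem 4.1.** *For $n\ge2$, the smallest universal set for the simplified Newton method has exactly $2n-1$ points. This remains true if only polynomials with simple zeros are considered.*

**Proof.** The upper bound is Corollary 3.1. Let $\mathcal S\subset\mathbb C$ have at most $2n-2$ points. After adding points, we may assume that it has exactly $2n-2$.

For $c\in\mathbb D\setminus\mathcal S$, consider the directions $\arg(z-c)$, $z\in\mathcal S$. If no gap between consecutive directions exceeds $\pi/(n-1)$, then all gaps equal $\pi/(n-1)$. In that case $((z-c)/(z'-c))^{n-1}$ is real for any two distinct points $z,z'\in\mathcal S$. This is a nonconstant holomorphic function of $c$, so it cannot be real throughout $\mathbb D\setminus\mathcal S$. We can therefore fix $c$ for which some gap exceeds $\pi/(n-1)$.

There is then a nonempty open set of $\xi$, with $0<|\xi|<1-|c|$, such that

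$$\left|\arg\frac{z-c}{\xi}\right|>\frac{\pi}{2n-2}\quad\text{for all }z\in\mathcal S.$$

For almost every such $\xi$, none of the points $(z-c)/\xi$ lies in the exceptional set of Lemma 4.1. Fix such a $\xi$, and let

$$F(z)=(z-c)^n-\xi^{n-1}(z-c).$$

This polynomial has simple zeros, all in $\mathbb D$. The substitution $z=c+\xi u$ transforms its simplified Newton iteration into that of Problem 4.1. By Lemma 4.1, no starting point in $\mathcal S$ gives convergence to the zero $c+\xi$. ∎

The second problem concerns the number of iterations.

**Problem 4.2.** Let $F(z)=z^n$ and $|z_0|=R$.

Put $t_k=(z_k/z_0)^{n-1}$. Iteration (1.2) becomes

$$z_{k+1}=\left(1-\frac{1-(1-t_k)^{m_k}}n\right)z_k,$$

so $0<t_k\le1$ and $|z_{k+1}|\ge(1-1/n)|z_k|$. Whatever the choice of $m_k$, accuracy $\varepsilon$ requires at least $(n-1)\log(R/\varepsilon)$ iterations. For $\varepsilon\le1/n$, the number of iterations per orbit in Corollary 3.2(i) is therefore optimal up to a constant factor.

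If $m_k=1$, then

$$\frac1{t_{k+1}}=\frac{(1-t_k/n)^{1-n}}{t_k}\le\frac{e^{t_k}}{t_k}\le\frac1{t_k}+2.$$

Hence $|z_k|\ge R(2k+1)^{-1/(n-1)}$. The exponent $1/(n-1)$ in (3.3) is thus sharp, and the simplified Newton method needs at least $((R/\varepsilon)^{n-1}-1)/2$ iterations on this problem.

## 5. Summary and discussion

For complex polynomials of degree $n\ge2$ with zeros in the closed unit disk, the simplified Newton method needs exactly $2n-1$ universal starting points. The inner solves of (1.1), designed in [6] to recover fast local convergence, also have a global role. When their number grows geometrically at a sufficiently small rate, $3n-3$ starting points suffice, and the worst-case number of iterations per orbit drops from exponential in $n$ to $O(n\log(n/\varepsilon))$.

The schedule $m_k=2^k$ of [6] has $m_k=s_k+1$ and does not satisfy (3.2). We do not know whether it admits a universal set of size $O(n)$. The lower bound $2n-1$ is proved only for $m_k=1$, and our proofs do not extend to general systems of equations.

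The numerical constants were chosen to keep the proofs short, and we make no claim about practical efficiency. Our counts refer to iterations in exact arithmetic. They are comparable to those in [1, 12] and are not bounds on bit complexity.
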